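# TRADING STORED HESSIANS FOR JACOBIAN EVALUATIONS IN MINIMIZING A SUM OF SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** To minimize a sum of $M>N$ squares in $N$ variables, the Brown–Dennis algorithms keep one matrix per residual, about $MN^2/2$ numbers in the symmetric version. We ask how much of this store can be replaced by $k$ extra Jacobian evaluations. Consider quadratic residuals and deterministic semialgebraic methods whose store is computed from the Hessians before the current residual and Jacobian are known. For $1\le k\le M/N$ and $k=o(N)$, we prove that the least store permitting a superlinearly accurate step is
$$(1+o(1))\left(\tfrac12MN^2-\tfrac13kN^3\right).$$
An explicit algorithm attains this size and computes the exact Newton step. A second algorithm computes that step from $o(MN^2)$ stored numbers and $(M/N)N^{o(1)}$ evaluations. If $1\le k=o(\min\{N,M/N\})$, no fixed fraction of the store can be saved, even when it may depend on everything but the data being fitted.

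## 1. Introduction

Let $F=(f_1,\dots,f_M)^T$ map $\mathbb R^N$ to $\mathbb R^M$, where $M>N\ge2$. Write $J_F$ for its Jacobian and $H_i$ for the Hessian of $f_i$. The stationary points of $\|F\|^2$ are the zeros of $G=J_F^TF$, and

$$J_G(x)=J_F(x)^TJ_F(x)+\sum_{i=1}^M f_i(x)H_i(x).\tag{1}$$

Brown and Dennis [6] approximate each $H_i$ by a matrix of its own. They can therefore form the sum in (1) for any weights $f_i(x)$ without further evaluations. When the residuals are quadratic, as in their Example 4.3, their finite difference start is exact and both of their algorithms coincide with Newton's method. The price, noted in their Remark 2.3, is storage. Even their symmetric algorithm keeps $MD$ numbers, where $D=N(N+1)/2$.

Later work avoids this cost in three ways. Structured secant methods [7], [8] keep one matrix for the whole sum; they converge superlinearly in the limit, but must relearn the sum when the weights change. Finite difference methods (see [9]) store nothing and spend up to $N$ extra Jacobians per step. Sparse differencing [17] needs a known zero pattern. For dense Hessians the obvious compromise is to recompute $k$ rows and columns of each $H_i$ by differences, which saves about $kMN$ numbers.

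We show that $k\le M/N$ evaluations can replace about $kN^3/3$ numbers, and that this is asymptotically optimal for $k=o(N)$. Thus, if $M=N+1$, one extra Jacobian removes two thirds of the store and no more. We also show that the number of evaluations at which the store can drop to $o(MN^2)$ is $\min\{N,M/N\}$, up to a factor $N^{o(1)}$.

The lower bounds concern deterministic semialgebraic methods whose store is filled before the weights are known. The store may be nonlinear, the evaluations may be adaptive, and the workspace is unlimited. A method need not form (1) or imitate Newton's step. It need only reduce the error by more than a constant factor.

We know of no earlier lower bound on this storage. The memory bounds for convex minimization in [3], [14], [15] count bits, allow one gradient per evaluation, and concern memories up to about $N^2$. Here one evaluation already returns $MN$ numbers. Our proof builds on the differential approach to communication of Abelson [1] and of Luo and Tsitsiklis [12], who treated an entry of $(X+Y)^{-1}$. Their results bound the total communication in an exact computation. We must allow an approximate answer, and only one of our two parties sends short messages. The final counting step is in the spirit of Borodin and Cook [5].

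In §2 we describe the two algorithms, and in §3 we prove their local convergence. The lower bounds are proved in §4. Two examples are given in §5.

## 2. Description of the algorithms

Let $\mathrm{Sym}$ be the space of symmetric $N\times N$ matrices. For a tuple $H=(H_1,\dots,H_M)\in\mathrm{Sym}^M$ and $w\in\mathbb R^M$, put $H[w]=\sum_i w_iH_i$. For $v\in\mathbb R^N$, let $Hv$ be the matrix whose $i$th row is $(H_iv)^T$. We use the same notation for tuples of other lengths. A difference of Jacobians supplies $Hv$, whereas (1) calls for $H[w]$.

Each algorithm rests on an identity

$$H[w]=R_0(\sigma(H),w)+\sum_{l=1}^kR_l(H\Pi_lw),\tag{2}$$

valid for all $H$ and $w$. Here $\sigma:\mathrm{Sym}^M\to\mathbb R^S$, $\Pi_l:\mathbb R^M\to\mathbb R^N$ and $R_1,\dots,R_k$ are linear, and $R_0$ is bilinear.

Given (2), choose $h>0$ and symmetric approximations $B=(B_1,\dots,B_M)$ to the Hessians, and store only $\sigma(B)$. At $x_n$, put $w=F(x_n)$ and compute

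$$
\begin{aligned}
Y_l&=[J_F(x_n+h\Pi_lw)-J_F(x_n)]/h,\qquad l=1,\dots,k,\\
A_n&=J_F(x_n)^TJ_F(x_n)+R_0(\sigma(B),w)+\textstyle\sum_lR_l(Y_l),\\
x_{n+1}&=x_n-A_n^{-1}G(x_n).
\end{aligned}\tag{3}
$$

**ALGORITHM 2.1.** Let $kN\le M$. Form $k$ disjoint groups of $N$ residuals, and store the Hessians of the remaining residuals in full. Within a group, number the residuals $1,\dots,N$ and store
$$C_{iab}=(H_i)_{ab}+(H_a)_{ib}+(H_b)_{ia}.$$
This array is symmetric in all three indices, so it has $\binom{N+2}3$ independent entries.

Let $v=\Pi_lw\in\mathbb R^N$ consist of the weights of group $l$. The group's rows of $Hv$ form the square matrix $Y_{ab}=\sum_i(H_a)_{ib}v_i$. Hence
$$\sum_{i=1}^Nv_i(H_i)_{ab}=\sum_{i=1}^Nv_iC_{iab}-Y_{ab}-Y_{ba}.$$
Adding the contributions of the groups and of the remaining residuals gives (2), with

$$S=k\binom{N+2}{3}+(M-kN)D=MD-\frac{k(N^3-N)}3 .\tag{4}$$

Now iterate (3).

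The second algorithm needs a fact about transposition.

**LEMMA 1.** *Let $\bar N=2^s$ and let $d$ be an integer with $1\le d\le s$. There are at most $(4es/d)^d$ matrices $U$, scalars $c_U$, and a linear operator $\mathcal R$ on $\mathbb R^{\bar N\times\bar N}$ such that*
$$X^T=\mathcal R(X)+\sum_Uc_U\,UXU\quad\text{for all }X,\qquad \operatorname{rank}\mathcal R\le2\bar N^2e^{-d^2/(2s)} .$$

*Proof.* Identify $\mathbb R^{\bar N\times\bar N}$ with the $s$th Kronecker power of $\mathbb R^{2\times2}$, and let $\tau_j$ transpose the $j$th factor. Choose a basis of $\mathbb R^{2\times2}$ consisting of three symmetric matrices and one skew matrix. The Kronecker products of these form a basis of $\mathbb R^{\bar N\times\bar N}$. On a product with $\nu$ skew factors, transposition acts as $(-1)^\nu$ and $\Lambda=\sum_j(1-\tau_j)/2$ acts as $\nu$.

Let $\varphi$ be a polynomial of degree at most $d$ with $\varphi(\nu)=(-1)^\nu$ at all integers $\nu$ satisfying $|\nu-s/4|\le d/2$. Put $\mathcal R(X)=X^T-\varphi(\Lambda)X$. For a uniformly chosen basis element, $\nu$ is binomial with parameters $s$ and $1/4$. Hoeffding's inequality [11] gives $\Pr(|\nu-s/4|>d/2)\le2e^{-d^2/(2s)}$, which is the rank bound.

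The $\tau_j$ are commuting involutions, so $\varphi(\Lambda)$ is a linear combination of the operators $\prod_{j\in T}\tau_j$ with $|T|\le d$. A $2\times2$ matrix satisfies $X^T=\sum_{a,b}(e_ae_b^T)X(e_ae_b^T)$. Hence $\prod_{j\in T}\tau_j$ is a sum of $4^{|T|}$ maps $X\mapsto UXU$. Finally, $\sum_{j\le d}\binom sj4^j\le(4es/d)^d$. ∎

**ALGORITHM 2.2.** Put $s=\lceil\log_2N\rceil$ and choose $1\le d\le s$. Divide the residuals into $\lceil M/\bar N\rceil$ groups of size $\bar N$, padding with zeros. For each group and each $a\le N$, define the $\bar N\times\bar N$ matrix $X^a$ by $X^a_{ij}=(H_i)_{aj}$ for $j\le N$, with zeros in the other columns. Store the coordinates of $\mathcal R(X^a)$ in the range of $\mathcal R$.

Let $v$ consist of the group's weights. Row $a$ of the group's contribution to $H[w]$ consists of the first $N$ entries of
$$(X^a)^Tv=\mathcal R(X^a)v+\sum_Uc_U\,U(X^aUv).$$
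If $v'$ consists of the first $N$ entries of $Uv$, then $X^aUv$ can be read from column $a$ of $Hv'$. One evaluation for each group and each $U$ therefore serves every $a$. Since $\bar N\le2N$ and $\lceil M/\bar N\rceil\bar N\le2M$, we obtain (2) with

$$k\le\lceil M/N\rceil(4es/d)^d,\qquad S\le8MN^2e^{-d^2/(2s)}.\tag{5}$$

Now iterate (3).

**REMARK 2.1.** Since $\sigma$ is linear, $\sigma(B)$ can be accumulated from the initial differences one Jacobian at a time. The full tuple $B$ never has to be held. The $Y_l$ can also be processed one at a time.

**REMARK 2.2.** Storing sums whose unwanted terms are cancelled by side information is the idea behind coded caching [13]. Interpolating parity on the typical weights is the device used by Alman and Williams [2] for Hadamard matrices. Mittal and Raz [16] raise the related question of the block rigidity of transposition. There only coordinate blocks may be read, so Lemma 1 does not answer their question. For the limits of forward products when nothing is stored, see [10].

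## 3. Convergence results

The new algorithms retain the conclusions of Theorems 1 and 2 of [6].

**THEOREM 1.** *Let $F$ be twice continuously differentiable near a zero $x^*$ of $G$. Suppose that $J_G(x^*)$ is nonsingular and that $\|H_i(x)-H_i(x^*)\|\le K\|x-x^*\|$ for all $i$. If $\|x_0-x^*\|$, $h$ and $\delta=\max_i\|B_i-H_i(x^*)\|$ are sufficiently small, then Algorithms 2.1 and 2.2 satisfy*
$$\|x_{n+1}-x^*\|\le\tfrac12\|x_n-x^*\|.$$
*If also $F(x^*)=0$, the convergence is at least quadratic. If the residuals are quadratic and $B_i=H_i$, both algorithms coincide with Newton's method for every $h>0$.*

*Proof.* Write $e_n=\|x_n-x^*\|$, and let $c$ denote constants independent of $n,h,\delta$. We have
$$Y_l=\int_0^1H(x_n+\xi h\Pi_lw)\,\Pi_lw\,d\xi .$$
Comparing (3) with the identity (2) for $H(x^*)$ gives
$$\|A_n-J_G(x_n)\|\le c\|F(x_n)\|(\delta+h+e_n).$$
Thus $A_n^{-1}$ is uniformly bounded when $\delta,h,e_n$ are small. By (1), $\|J_G(x)-J_G(x^*)\|\le c\|x-x^*\|$ near $x^*$, so $\|G(x_n)-J_G(x_n)(x_n-x^*)\|\le ce_n^2$. Therefore
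$$e_{n+1}\le c\,[\,e_n+(\delta+h)\|F(x_n)\|\,]\,e_n .$$
The first assertion follows by induction, and the second because $\|F(x_n)\|\le ce_n$ in that case. For quadratic residuals $Y_l=H\Pi_lw$ exactly, and (2) gives $A_n=J_G(x_n)$. ∎

**REMARK 3.1.** The store is not updated in (3), so we claim only linear convergence for general nonzero residual problems.

## 4. Lower bounds

Take $x_0=0$ and consider the quadratic problems

$$F(x)=r+Jx+\tfrac12(Hx)x,\qquad J_F(x)=J+Hx.\tag{6}$$

Once $r$ and $J$ are known, evaluating $F$ and $J_F$ at $v$ amounts to learning $Hv$.

An *$(S,k)$-method* first computes $\sigma(H)\in\mathbb R^S$. It is then given $r$ and $J$, and chooses points $v_1,\dots,v_k$, where $v_j$ is a function of
$$\sigma(H),\ r,\ J,\ Hv_1,\dots,Hv_{j-1}.$$
Finally it returns $x_+$, a function of $\sigma(H),r,J,Hv_1,\dots,Hv_k$.

All these functions are required to be semialgebraic, but they may be discontinuous. This admits any bounded number of arithmetic operations, comparisons and extractions of polynomial roots. Some restriction is needed, since interleaving digits would pack all of $H$ into one number.

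Call $(r_0,J,H)$ *regular* if $J$ has rank $N$, $J^Tr_0=0$, and $J^TJ+H[r_0]$ is positive definite. For $r$ near $r_0$, problem (6) then has a unique local minimizer $x^*$ near $0$, and $\|x_0-x^*\|=O(\|r-r_0\|)$. Call a method *superlinear* if, for every regular triple,
$$\|x_+-x^*\|=o(\|r-r_0\|)\qquad\text{as }r\to r_0 .$$

Newton's step has error $O(\|r-r_0\|^2)$. Hence one step of either Brown–Dennis algorithm, started with exact Hessians, is a superlinear $(MD,0)$-method. One step of Algorithm 2.1 or 2.2 is a superlinear method with the parameters (4) or (5).

Define
$$\theta(\lambda)=\begin{cases}1-\tfrac23\lambda,&0\le\lambda\le1,\\[2pt] 1/(3\lambda^2),&\lambda\ge1.\end{cases}$$
The bounds below are trivial when $k>N/400$. In Lemmas 3–6 we therefore assume $1\le k\le N/400$ and put $q=\lceil2\sqrt{kN}\rceil$. Then $q\le3\sqrt{kN}\le N$.

We use the following standard facts about semialgebraic sets and functions [4].

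- Derivatives and pointwise limits of semialgebraic functions are semialgebraic.
- A semialgebraic function is smooth on the cells of some cylindrical decomposition.
- A semialgebraic function of $t>0$ has a Puiseux expansion at $0$.
- A semialgebraic set without interior has measure zero.
- The dimension of a semialgebraic set is at most the dimension of its image under a projection plus the largest dimension of a fibre. Projection does not increase dimension.

To *shrink* a ball is to replace it by a nonempty open ball inside it, not necessarily concentric.

**LEMMA 2.** *Let $\Omega$ be an open ball and let $g$ be a semialgebraic map on $\Omega\times(0,t_0)$. After $\Omega$ and $t_0$ are shrunk, $g$ is smooth. If $g(\omega,t)$ stays bounded as $t\to0$ for each $\omega$, then after further shrinking $g(\cdot,t)$ and its first derivatives in $\omega$ converge uniformly as $t\to0$.*

*Proof.* Take a cylindrical decomposition on whose cells $g$ is smooth. The lowest band over an open base cell contains a product of a ball and an interval $(0,t_1)$. This proves the first assertion.

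Suppose next that a semialgebraic function $\eta(\omega,t)$ tends to zero for each $\omega$. By Puiseux expansion, the semialgebraic sets
$$\{\omega:\ |\eta(\omega,t)|\le t^{1/n}\text{ for }0<t<t_0/n\},\qquad n=1,2,\dots,$$
cover $\Omega$. One of them has positive measure and so contains a ball. On that ball the convergence is uniform.

We may take $g$ to be scalar. Applying this observation to $g-\lim g$, we may assume that $g$ converges uniformly and is uniformly bounded. A partial derivative $g'$ with respect to a coordinate of $\omega$ has pointwise limits in $[-\infty,\infty]$. If these were infinite on a ball, the observation applied to $1/(1+|g'|)$ would give $|g'|\to\infty$ uniformly on a ball. By the mean value theorem this contradicts the boundedness of $g$. Hence the limits are finite on some ball, and we apply the observation to $g'-\lim g'$. Repeat for each partial derivative. ∎

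Say that $P=(P_1,\dots,P_p)\in\mathrm{Sym}^p$ is *rich* if the following holds. Whenever $u_1,\dots,u_q\in\mathbb R^N$ are linearly independent and $V_1,\dots,V_q\subset\mathbb R^N$ are subspaces of dimension $q$, the vectors

$$(y^TP_1u_i,\dots,y^TP_pu_i),\qquad y\in V_i,\quad i=1,\dots,q,\tag{7}$$

span a space of dimension greater than $kN$.

**LEMMA 3.** *Every basis of $\mathrm{Sym}$ is rich. There is also a rich tuple with $p=(k+5)N$.*

*Proof.* Let $\mathcal G\subset\mathrm{Sym}$ be spanned by the matrices of the quadratic forms $(y^Tx)(u_i^Tx)$, where $y\in V_i$ and $i\le q$. On $\{u_1,\dots,u_{i-1}\}^\perp$, the forms with index less than $i$ vanish, while those with index $i$ span at least $q-i+1$ dimensions. Thus
$$\dim\mathcal G\ge\gamma:=q(q+1)/2>2kN.$$
The vectors (7) span the image of $\mathcal G$ under $T\mapsto(\operatorname{tr}P_1T,\dots,\operatorname{tr}P_pT)$. For a basis this map is injective, which proves the first assertion.

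Now let $p=(k+5)N$. For fixed $\mathcal G$, the tuples $P$ for which this map has rank at most $kN$ on $\mathcal G$ form an algebraic set of codimension
$$(p-kN)(\dim\mathcal G-kN)\ge\tfrac52N\gamma .$$
The $u_i$ and bases of the $V_i$ are described by $q(q+1)N=2N\gamma$ parameters. Hence the tuples that are not rich form a set of positive codimension. ∎

Lemmas 4–6 concern the following *reduced problem*. Fix $L\ge1$, a rich tuple $P$, and $b\in\mathbb R^N\setminus\{0\}$. For $\omega=(H,w,z)\in\mathrm{Sym}^L\times\mathbb R^L\times\mathbb R^p$, put
$$A=I+P[z]+H[w],\qquad u(\omega)=A^{-1}b.$$
Let $\Omega$ be a ball on which $A$ is nonsingular, and let $\sigma:\mathrm{Sym}^L\to\mathbb R^S$ be semialgebraic. For $j\le k$, let $v_j$ be a semialgebraic function of
$$t,\ w,\ z,\ \sigma(H),\ Hv_1,\dots,Hv_{j-1}.$$
Let $\hat u$ be a semialgebraic function of $t,w,z,\sigma(H),Hv_1,\dots,Hv_k$. By composition we regard $v_j$ and $\hat u$ as functions of $(\omega,t)$. We assume that

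$$\hat u(\omega,t)\to u(\omega)\quad\text{as }t\to0^+,\text{ for every }\omega\in\Omega.\tag{8}$$

A *field* assigns a subspace to each $\omega$, and we identify it with its orthogonal projector. Subspaces of $\mathrm{Sym}^L$, $\mathbb R^L$ and $\mathbb R^p$ are regarded as sets of directions in which only $H$, only $w$, or only $z$ moves. A $C^1$ function or field $X$ is *constant along* a $C^1$ field $\mathcal T$ if $X'(\omega)\tau=0$ for all $\omega$ and all $\tau\in\mathcal T(\omega)$.

Every $\tau\in\mathcal T(\omega)$ is the initial velocity of a curve everywhere tangent to $\mathcal T$: integrate the projection of $\tau$ on $\mathcal T$. We call these curves *$\mathcal T$-curves*. Thus $X$ is constant along $\mathcal T$ exactly when it is constant on all $\mathcal T$-curves. We shall also use the following observation.

(∗) *The values of a $C^1$ vector function on the $\mathcal T$-curves through $\omega$ span a space that contains its derivatives at $\omega$ in all directions of $\mathcal T(\omega)$.*

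Let $\mathrm{Sym}_m$ consist of the symmetric matrices that vanish outside the leading $m\times m$ block.

**LEMMA 4.** *After $\Omega$ is shrunk, there are $C^1$ fields*
$$
\begin{gathered}
\mathrm{Sym}^L=\mathcal K_{-1}\supset\mathcal K_0\supset\dots\supset\mathcal K_k,\qquad
\mathcal Z_0,\dots,\mathcal Z_k\subset\mathbb R^p,\\
\mathcal N_1\subset\dots\subset\mathcal N_N\subset\mathcal K_k,\qquad
\mathbb R^L\supset\mathcal W_1\supset\dots\supset\mathcal W_N
\end{gathered}
$$
*with the following properties.*

*(i) The codimensions of $\mathcal K_0$, $\mathcal Z_j$ and $\mathcal W_m$ are at most $S$, $kN$ and $km$, respectively. Also $\mathcal N_m$ is a subspace of $\mathcal K_0\cap\mathrm{Sym}_m^L$ of codimension at most $kLN$.*

*(ii) For $0\le j\le k$, $\mathcal K_j$ is constant along $\mathcal Z_j$, and $\mathcal Z_j$ is constant along $\mathcal K_{j-1}$.*

*(iii) $\mathcal N_m$ is constant along $\mathcal W_m$.*

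*(iv) $u$ is constant along $\mathcal K_k$.*

*Proof.* By Lemma 2 we may assume that $\sigma$, the $v_j$ and $\hat u$ are smooth. Let $\pi_m$ select the first $m$ coordinates. For fixed $t>0$ and $0\le j\le k$, define
$$
\begin{aligned}
\mathcal K_j&=\{E\in\ker\sigma'(H):Ev_1=\dots=Ev_j=0\},&
\mathcal Z_j&=\bigcap_{i\le j}\ker\partial_zv_i,\\
\mathcal N_m&=\mathcal K_k\cap\mathrm{Sym}_m^L,&
\mathcal W_m&=\bigcap_{i\le k}\ker\partial_w(\pi_mv_i),
\end{aligned}
$$
with $\mathcal Z_0=\mathbb R^p$. The projectors are bounded and semialgebraic. By Lemma 2 and (8), we may assume that they are smooth and that they and $\hat u$ converge in $C^1$ as $t\to0$.

We first verify the assertions for fixed $t$, with $\hat u$ in place of $u$. The inclusions and (i) are immediate.

On a $\mathcal Z_j$-curve, $H$ and $v_1,\dots,v_j$ are constant, and hence so is $\mathcal K_j$. On a $\mathcal W_m$-curve, $H$ and all the $\pi_mv_i$ are constant, and these determine $\mathcal N_m$. This proves (iii) and the first half of (ii).

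On a $\mathcal K_j$-curve with $j\ge0$, the quantities $w$, $z$ and $\sigma(H)$ are constant. Hence $v_1$ is constant, then $Hv_1$ if $j\ge1$, then $v_2$, and so on. Thus $Hv_1,\dots,Hv_j$ are constant, as is $v_{j+1}$ if $j<k$. Taking $j=k$ proves (iv).

The second half of (ii) is trivial for $j=0$. For $j\ge1$, let $(H,w,z)$ and $(\tilde H,w,z)$ lie on one $\mathcal K_{j-1}$-curve. They have the same store, the same points $v_1,\dots,v_j$, and the same first $j-1$ answers. If the input $(H,w,\tilde z)$ also produces these $j$ points, then so does $(\tilde H,w,\tilde z)$, because by induction the two runs have received identical information before each choice. Letting $\tilde z$ run along a $\mathcal Z_j$-curve through $(H,w,z)$ gives $\mathcal Z_j(H,w,z)\subset\mathcal Z_j(\tilde H,w,z)$. By symmetry the two are equal.

Now let $t\to0$. Limits of orthogonal projectors preserve ranks and inclusions, and $\mathcal K_0\cap\mathrm{Sym}_m^L$ does not depend on $t$. Each of (ii)–(iv) says that a derivative composed with a projector vanishes, so it passes to $C^1$ limits. The limit fields have all the stated properties. ∎

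The next lemma says that a method which finds the single vector $u$ must have determined nearly all of the matrix $H[w]$.

**LEMMA 5.** *After $\Omega$ is shrunk again, $\dim\{E[w]:E\in\mathcal K_k\}\le2qN$ at every point of $\Omega$.*

*Proof.* Put
$$\mathcal E_j=\{E[w]:E\in\mathcal K_j\},\qquad a_j=\dim(\mathcal E_ju),\qquad c_j=N-\dim\{P[\zeta]u:\zeta\in\mathcal Z_j\}.$$
The dimensions involved are ranks of continuous matrix functions. We may therefore shrink $\Omega$ so that $\dim\mathcal E_j$, $a_j$ and $c_j$ are constant and $w\ne0$.

The derivatives of $u$ in the directions $E$ and $\zeta$ are $-A^{-1}E[w]u$ and $-A^{-1}P[\zeta]u$. Hence $a_k=0$, by Lemma 4(iv). Since $\mathcal E_{-1}=\mathrm{Sym}$ and $u\ne0$, we have $a_{-1}=N$. We claim that, for $0\le j\le k$,

$$\dim\mathcal E_j\le N(a_j+c_j),\tag{9}$$

$$c_j\ge q\ \Longrightarrow\ a_{j-1}<q.\tag{10}$$

Fix $\omega$. By (∗), the values of $u$ on the $\mathcal Z_j$-curves through $\omega$ include $N-c_j$ independent vectors $u_i$. The space $\mathcal E_j$ is constant on these curves, so $\dim(\mathcal E_j(\omega)u_i)=a_j$ for each $i$. Complete the $u_i$ to a basis with $c_j$ further vectors. A matrix is determined by its action on a basis, so $\dim\mathcal E_j\le(N-c_j)a_j+c_jN$. This gives (9).

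Suppose that $c_j\ge q$ and $a_{j-1}\ge q$. By (∗), the values of $u$ on the $\mathcal K_{j-1}$-curves through $\omega$ include independent vectors $u_1,\dots,u_q$. The space $\mathcal Z_j$ is constant on these curves. Since $c_j\ge q$, for each $i$ there is a $q$-dimensional space $V_i$ with
$$y^TP[\zeta]u_i=0\qquad\text{for all }y\in V_i,\ \zeta\in\mathcal Z_j(\omega).$$
All the vectors (7) then lie in $\mathcal Z_j(\omega)^\perp$, whose dimension is at most $kN$. This contradicts richness and proves (10).

Finally, suppose that $\dim\mathcal E_k>2qN$. Since $\mathcal E_j\supset\mathcal E_k$, (9) gives $a_j+c_j>2q$ for $0\le j\le k$. By (10), $a_j<q$ then implies $a_{j-1}<q$. Starting from $a_k=0$, we reach $N=a_{-1}<q$, a contradiction. ∎

**LEMMA 6.** *In the reduced problem, (8) implies*
$$S\ge\tfrac12LN^2\left[\theta(kN/L)-20\sqrt{k/N}\right].$$

*Proof.* Fix $\omega$ in the ball of Lemma 5. Fields are evaluated at $\omega$ unless we say otherwise. Put $\psi(\xi)=\max\{L-k\xi,0\}$.

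Let $\Gamma_m$ be the set of values of $w$ on the $\mathcal W_m$-curves through $\omega$, and let $n_m$ be the dimension of its span. Then $\Gamma_N\subset\dots\subset\Gamma_1$, and $n_m\ge\psi(m)$ by (∗). Choose independent vectors $w_1,\dots,w_{n_1}$ such that $w_i\in\Gamma_m$ whenever $i\le n_m$. Let $m(i)$ be the largest $m$ with $i\le n_m$, and put
$$X_i=\{E[w_i]:E\in\mathcal N_{m(i)}\}.$$
By Lemma 4(iii),
$$\mathcal N_{m(i)}(\omega)=\mathcal N_{m(i)}(H,w_i,z)\subset\mathcal K_k(H,w_i,z).$$
Lemma 5 therefore gives $\dim X_i\le2qN$. Hence the space
$$\mathcal U=\{E\in\mathcal K_0:\ E[w_i]\perp X_i\text{ for all }i\}$$
satisfies

$$\dim\mathcal U\ge LD-S-2qNL.\tag{11}$$

Put $\mathcal U_m=\mathcal U\cap\mathrm{Sym}_m^L$ and $D_m=m(m+1)/2$. By Lemma 4(i), $\mathcal U_m\cap\mathcal N_m$ has codimension at most $kLN$ in $\mathcal U_m$. Let $E\in\mathcal U_m\cap\mathcal N_m$ and $i\le n_m$. Since $\mathcal N_m\subset\mathcal N_{m(i)}$, the matrix $E[w_i]$ lies in $X_i$. It is also orthogonal to $X_i$, so it is zero. Thus each vector $((E_1)_{ab},\dots,(E_L)_{ab})$ lies in $\{w_1,\dots,w_{n_m}\}^\perp$, a space of dimension at most $L-\psi(m)$.

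For $l<m$, map $E\in\mathcal U_m$ to its entries in the $D_m-D_l$ positions with $a\le b$ and $l<b\le m$. The kernel is $\mathcal U_l$, so
$$\dim\mathcal U_m-\dim\mathcal U_l\le kLN+(L-\psi(m))(D_m-D_l).$$
Choose integers $0=m_0<\dots<m_\mu=N$ with gaps at most $q$, where $\mu=\lceil N/q\rceil\le2N/q$. Summing over consecutive pairs and using (11), we get
$$S\ge\sum_{i=1}^\mu\psi(m_i)(D_{m_i}-D_{m_{i-1}})-LN(2q+\mu k).$$
Since $\psi$ is nonincreasing and $0\le\psi\le L$, the sum is at least
$$\int_0^N\xi\,\psi(\xi+q)\,d\xi\ \ge\ \int_0^N\xi\,\psi(\xi)\,d\xi-qLN\ =\ \tfrac12LN^2\theta(kN/L)-qLN .$$
Finally $3q+\mu k\le10\sqrt{kN}$, and the lemma follows. ∎

**THEOREM 2.** *Let $M>N$ and $k\ge1$. Every superlinear $(S,k)$-method satisfies*
$$S\ge\tfrac12MN^2\left[\theta(kN/M)-20\sqrt{k/N}\right].$$
*Consequently, for $1\le k\le\min\{N,M/N\}$, the least possible $S$ is*
$$\left(\tfrac12MN^2-\tfrac13kN^3\right)\left(1+O\big(\sqrt{k/N}\big)\right),$$
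*with an absolute implied constant.*

*Proof.* For the first assertion we may assume $k\le N/400$. Take $L=M$, let $P$ be a basis of $\mathrm{Sym}$, and fix $b\ne0$. Let $\Omega$ be a ball about the origin on which $C=I+P[z]$ and $A=C+H[w]$ are positive definite.

Since $M>N$, we can choose, semialgebraically in $w$, an $M\times N$ matrix $Q$ with $Q^TQ=I$ and $Q^Tw=0$. Apply the method to (6) with
$$J=QC^{1/2},\qquad r=w-tQC^{-1/2}b .$$
The triple $(w,J,H)$ is regular. Moreover $G(0)=-tb$ and $J_G(0)=A+O(t)$, so $x^*=tu+O(t^2)$. Since $r$ and $J$ are semialgebraic functions of $(t,w,z)$, the method gives an instance of the reduced problem with $\hat u=x_+/t$. Superlinearity gives (8), and Lemma 6 gives the lower bound.

The matching upper bound is (4). The error can be stated in relative form because $\theta\ge1/3$ on $[0,1]$. ∎

In curve fitting, $J$ and $H$ describe the model, and the data enter only through $r$. It is then natural to let the store depend on the whole model.

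**THEOREM 3.** *Let $M>N$ and $k\ge1$, and allow the store of an $(S,k)$-method to be any semialgebraic function $\sigma(J,H)$. If the method is superlinear, then*
$$S\ge\tfrac12MN^2\left[1-\frac{8kN}{M}-20\sqrt{k/N}\right].$$

*Proof.* We may assume $k\le N/400$ and $M>8kN$. Take a rich $P$ with $p=(k+5)N$, fix $b\ne0$, and put $L=M-(k+6)N\ge1$. For $\omega$ near the origin consider

$$F(x)=\Big(x-tb,\ \ \big(z_i+\tfrac12x^TP_ix\big)_{i\le p},\ \ \big(w_i+\tfrac12x^TH_ix\big)_{i\le L}\Big).\tag{12}$$

Here $J$ and $P$ are fixed, so the store is a function of $(H_1,\dots,H_L)$ alone. An evaluation at $v$ is determined by $t,w,z,v$ and $Hv$. At $t=0$ the problem is regular, and again $x^*=tu+O(t^2)$. So Lemma 6 applies with $\hat u=x_+/t$.

Since $\theta(\lambda)\ge1-\frac23\lambda$ for all $\lambda\ge0$, we have $L\,\theta(kN/L)\ge L-\frac23kN\ge M-8kN$. Together with $L\le M$, this gives the result. ∎

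**THEOREM 4.** *Let $N\to\infty$ with $M>N$, and put $k^*=\min\{N,M/N\}$.*

*(i) If $1\le k=o(k^*)$, every superlinear $(S,k)$-method has $S\ge(1-o(1))MD$, even if its store depends on $(J,H)$.*

*(ii) There are superlinear methods with $k\le k^*N^{o(1)}$ and $S=o(MN^2)$.*

*(iii) For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $N$, there are superlinear methods with $k\le k^*N^{\varepsilon}$ and $S\le MN^{2-\varepsilon'}$.*

*Proof.* Part (i) follows from Theorem 3. If $k^*=N$, evaluation at the $N$ coordinate vectors gives (ii) and (iii) with $S=0$. Otherwise use (5).

For (ii), take $d=\lceil s^{2/3}\rceil$. Then $d^2/s\to\infty$ and $d\log(4es/d)=o(s)$.

For (iii), take $d=\lceil\alpha s\rceil$, where $0<\alpha<1$ and $\alpha\log_2(4e/\alpha)<\varepsilon$. Then $(4es/d)^d=N^{\alpha\log_2(4e/\alpha)+o(1)}$ and $S\le8MN^{2-\alpha^2/2}$. ∎

**REMARK 4.1.** Lemma 6 holds on every ball. So if $S$ is below the bound of Theorem 2 or 3, the semialgebraic set on which $\hat u\to u$ has measure zero. For almost every $\omega$ in the corresponding family there is then a $c>0$ such that $\|x_+-x^*\|\ge c\|x_0-x^*\|$ for all small $t>0$.

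**REMARK 4.2.** It is essential that the store precede the weights, since for a known $r$ the single matrix $H[r]$ suffices. There is also no conflict with the superlinear convergence of the methods in [7], [8]. That is a limit over infinitely many steps, while our bounds concern the first $k$ evaluations after the weights change.

**REMARK 4.3.** For $M/N<k<N$, the lower bound of Theorem 2 and the upper bound (5) do not match. We also do not know the best coefficient of $kN/M$ in Theorem 3. We have not treated randomized methods or storage measured in bits.

## 5. Examples

**Example 5.1.** *Storage counts.* The table compares Algorithm 2.1 with recomputing $k$ rows and columns of every Hessian, for $M=1000$ and $N=100$. On quadratic residuals, every entry yields the Brown–Dennis iterates exactly.

| Extra Jacobians per step | Recomputing rows and columns | Algorithm 2.1 |
|---|---|---|
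| 0 | 5,050,000 | 5,050,000 |
| 1 | 4,950,000 | 4,716,700 |
| 5 | 4,560,000 | 3,383,500 |
| 10 | 4,095,000 | 1,717,000 |

The lower bounds of §4 are asymptotic and say nothing at this size. Algorithm 2.2 is meant to locate the threshold in Theorem 4, and the bounds (5) improve on the alternatives only for very large $N$.

**Example 5.2.** *New weights within a single minimization.* Let $\chi$ be a $C^3$ piecewise polynomial equal to $0$ for $\xi\le1/3$ and to $1$ for $\xi\ge2/3$. Write the problem (12) in the form (6), and add one variable and one residual:
$$\tilde F(x,\xi)=\big(\chi(\xi)\,r+Jx+\tfrac12(Hx)x,\ \ \xi-1\big).$$
Start either Brown–Dennis algorithm at $(0,0)$ with exact Hessians. The first step leads to $(0,1)$. The Jacobian is the same at both points and the stored matrices annihilate the step, so the update is zero. The second step is therefore Newton's step, and it lands within $O(t^2)$ of the local minimizer $(x^*,1)$.

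In the region $\xi<1/3$, the function $\tilde F$ does not depend on $r$. Suppose that a deterministic semialgebraic method is given complete knowledge of $\tilde F$ in this region, retains $S$ numbers, and then makes $k$ evaluations anywhere. Each evaluation is determined by $r$, $J$, the point chosen and one product $Hv$. If the method reaches error $o(t)$ for all $\omega$ in some ball near the origin, Lemma 6 shows that $S$ obeys the bound of Theorem 3. For $1\le k=o(\min\{N,M/N\})$, it must therefore carry asymptotically the whole store of the symmetric Brown–Dennis algorithm to match what that algorithm does in two steps.
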